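# A Square-Root Law for Semi-Online Delayed Scheduling with Independent Subscribers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Deferring delay-tolerant flows lowers the capacity that a cellular network needs, but the optimal schedule depends on future arrivals. Trace studies suggest that a scheduler guided by past traffic needs only slightly more capacity than the offline optimum. We determine how much more it needs on a new day. We assume that subscribers are independent, have at most $b$ open flows each, and follow the same unknown traffic laws on both days. Flows reveal their sizes and rates on arrival and use one channel at a time. Consider $J$ base stations with $k$ channels each, a day of $T$ slots, and stationary flows whose windows are at least $c$ times their service time at every covering station. Given one day of traffic from a random fraction $p$ of the subscribers, a margin of

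$$\Theta\Big(1+\sqrt{kb\log(JT/\delta)/(cp)}\Big)$$

channels per station is sufficient, and in the worst case necessary, to keep the probability of missing any deadline within $\delta$ of the offline one. This holds when $kcp\ge b\ln(JT/\delta)$; the lower bound also needs mild size and integrality conditions. Generic methods for online allocation from samples give the order $\sqrt{k}$. The gain of $\sqrt c$ comes from a new combination of advance reservation and deadline-ordered queueing.

## I. Introduction

A cellular network is provisioned for its peak load, although much of its traffic could wait. Hamed Azimi et al. [1] model this by giving each flow a deadline and letting any covering base station (BS) serve it. They compute optimal or near-optimal offline capacities by linear programming, and show that no online algorithm can always match the offline optimum.

**Semi-Online Scheduling.** The remedy proposed in [1] is to guide the online scheduler by historical traffic. In their simulations, about 5% of additional capacity closes the gap. Their theorem, however, applies only when the input is one of the historical instances. It leaves open what an operator needs to know: how much capacity suffices on a day that has not been seen, and how this depends on the history kept and the delay allowed.

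**Model.** Some link between past and present must be assumed. We take subscribers to be independent, each with a fixed but unknown law for a whole day of traffic. The laws may differ between subscribers and may vary arbitrarily with the time of day. Coverage regions are arbitrary. As in [1], the *delay factor* $c$ compares a flow's window with its service time.

**Problems Addressed.** We determine the optimal capacity margin in this model up to a constant factor, under the conditions of Theorem 3. It depends on the delay factor $c$ and the recorded fraction $p$ only through the product $cp$. Thus delay substitutes for data.

The main obstacle is that a flow can use only one channel at a time. Because of it, two natural designs provably fail:

- Scheduling each flow without regard to the other subscribers' current traffic can cost $\Omega(\sqrt k)$ extra channels, even when $c=\sqrt k$.
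- Pinning each flow to one BS can cost $\Omega(k/c)$ extra channels, whatever local scheduler is used.

For $c=\sqrt k$ and $b=p=1$, both designs need $\Omega(k^{1/2})$ extra channels. Our algorithm needs $k^{1/4}$, up to logarithmic factors.

## II. Model, Problem Formulation, and Related Work

### A. Model

**Network and Flows.** There are $J$ BSes and $T$ unit time slots. An *interval* is a nonempty set of consecutive slots, and we write $g(I)=\sum_{t\in I}g(t)$.

A flow $f$ has a size $s_f>0$ and finitely many *contacts* $\omega=(j_\omega,W_\omega,\alpha_\omega)$. A contact says that BS $j_\omega$ can serve $f$ during the interval $W_\omega$ at bit-rate $\alpha_\omega>0$. The flow arrives no later than the start of its first contact, and then reveals its size and contacts.

A *stationary* flow has one contact for each covering BS, and each of these lasts from the arrival to the deadline. Known mobility and time-varying rates are expressed by shorter contacts.

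**Plans and Schedules.** A *plan* for $f$ consists of service times $x_\omega(t)\ge0$, which are zero for $t\notin W_\omega$, such that

$$\sum_\omega x_\omega(t)\le 1\ \text{ for all }t,\qquad \sum_\omega\alpha_\omega w_\omega=s_f,\quad\text{where } w_\omega=\sum_t x_\omega(t).$$

We assume that every flow has a plan. A *schedule* gives a plan to each flow, and its *load* at BS $j$ in slot $t$ is the total service time there. An instance is *schedulable* with capacities $k_j$ if some schedule keeps every load at BS $j$ at most $k_j$. For integer capacities, such a schedule can be realized within each slot so that every flow uses at most one channel at any instant [1, Lemma 2].

**Delay Factor.** A flow has delay factor $c>1$ if $|W_\omega|\ge c\,s_f/\alpha_\omega$ for each of its contacts. By convention, every flow has delay factor 1. We allow $Q$ traffic classes, where the flows of class $q$ have delay factor $c_q$. Unless stated otherwise, $Q=1$ and the delay factor is $c$.

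**Subscribers and History.** There are $n$ subscribers. A subscriber's *day* is a finite set of flows, of which at most $b$ have a contact containing any given slot. All input data are rational. Let $Y_i$ and $X_i$ be the days of subscriber $i$ yesterday and today. We assume:

1. The pairs $(X_i,Y_i)$ are independent over $i$.
2. $X_i$ and $Y_i$ have the same law.

The flows of one subscriber may be arbitrarily correlated, both within a day and across the two days.

Each subscriber is *recorded* independently with probability $p\in(0,1]$, and $\xi_i$ is the indicator of this event. The *trace* lists $(i,Y_i)$ for the recorded subscribers. A *semi-online* algorithm knows the trace and the numerical parameters, but not the laws. It fixes the service in each slot knowing only the flows that have arrived and their subscribers. It *fails* if any flow is not completely served.

For $\delta\in(0,1)$, we put

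$$L=\ln(12QJT^2/\delta).$$

### B. Problem Formulation and Contributions

**Minimum Semi-Online Margin (MSM).** Find the least integer $\Delta^*\ge0$ for which a semi-online algorithm with $k+\Delta^*$ channels per BS guarantees

$$\Pr[\text{failure}]\le\delta+\Pr[X\text{ is not schedulable with capacity }k]$$

for every population satisfying the assumptions above.

1. In Section IV, we show that capacities $\lceil(1+\varepsilon)k_j+O(bL/(\varepsilon cp))\rceil$ suffice, for any offline capacities $k_j$ and any $\varepsilon\in(0,1]$. The same algorithm plans total capacity and handles mixtures of deferrable and non-deferrable traffic.
2. In Section V, we prove a matching lower bound for uniform capacities, using only stationary unit-rate flows. For $p=1$ it holds even if the traffic laws are known. In the worst case, one full day of history is therefore as good as complete statistical knowledge, up to a constant factor in the margin.

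### C. Related Work

**Online Allocation from Samples.** Learning from a single sample was studied for prophet inequalities in [2], and learning from a sampled fraction of the input was studied for load balancing in [3]. Ghuge, Singla and Wang [4] obtained near-optimal online resource allocation from one sample per request. The closest work is by Faw, Singla and Wang [5], who give nearly tight bounds for resource allocation and load balancing in both sampling models.

For general allocation problems, accuracy $\varepsilon$ requires capacity of order at least $\varepsilon^{-2}$ times the logarithm of the number of resources [4]. With one resource per BS and slot, such results give a margin of order at least $\sqrt{k\log(JT)}$, whatever the delay factor. We regard the case $c=O(1)$ of our upper bound as essentially known. Our contribution is to go below this order by the optimal factor $\sqrt c$.

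Lemma 1 below is a guarantee of the same kind as those in [5]. We prove it because we need signed constraints, variance terms and learned right-hand sides. Its ingredients are known: exponential weights in random order [6], [7], the division into two halves [7], and charging a variance term on top of the mean, as with effective bandwidths [8].

**Online Deadline Scheduling.** For a single BS without history, the problem is online machine minimization [9], [10], [11]. Earliest-deadline-first (EDF) then succeeds with $k/(1-1/c)^2$ channels [10], a margin of order $k/c$ for $c\ge2$. Lemma 2 adapts the busy-interval arguments of [9], [10], [12] to time-varying capacity.

**Square-Root Staffing.** Margins of order $\sqrt k$ are classical in service systems with a known arrival model [13]. Here the model is unknown, servers overlap, and the benchmark is the clairvoyant schedule.

## III. Learning Plans from a Trace

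This section gives a procedure that chooses a plan for each arriving flow, so that today's plans approximately pass a given family of linear tests. Section IV chooses the tests.

**Tests.** Let $\mathcal G$ be a nonempty polytope, and let there be $R$ tests. Each plan of a flow has vectors $a,v\in\mathbb R^R$ that depend linearly on the plan. Let $a_i,v_i$ be their sums over the flows of subscriber $i$. We require that, for every possible day and every choice of plans,

$$a_{i,r}^2\le v_{i,r}\le 1/256\qquad\text{for all tests } r. \tag{1}$$

The right-hand sides of the tests are given by a linear map $z:\mathcal G\to\mathbb R^R$. Put $u=a+8v$ and $\psi=a+11v$. By (1), in each coordinate,

$$u_i^2\le\tfrac94v_i,\qquad \psi_i^2\le3v_i,\qquad e^{u_i}-1\le u_i+u_i^2\le\psi_i. \tag{2}$$

**Replay Algorithm.** Let $\zeta=\max_{r,g}|z_r(g)|$ and $N=\lceil(n+\zeta)^2\rceil$. Each subscriber independently draws a uniform *label*, consisting of a half in $\{1,2\}$ and a round in $\{1,\dots,N\}$. The two halves are processed separately, each starting from the prices $\lambda_1=(1,\dots,1)$. Round $\tau$ does the following.

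1. Let $\pi_\tau$ be the rule that gives any flow a plan minimizing $\langle\lambda_\tau,\psi\rangle$. Let $g_\tau\in\mathcal G$ maximize $\langle\lambda_\tau,z(g)\rangle$. Ties are broken in a fixed way.
2. Apply $\pi_\tau$ to the recorded days that carry the current label. Summing over those subscribers, set
$$\lambda_{\tau+1,r}=\lambda_{\tau,r}\exp\Big(\sum_i u_{i,r}-\frac{p}{2N}z_r(g_\tau)\Big).$$

The output $\hat g\in\mathcal G$ is the average of all $2N$ points $g_\tau$. Today, each arriving flow is planned by the rule belonging to its subscriber's label.

**Lemma 1:** Suppose $L\ge\ln(6R/\delta)$. Let $\mathcal E$ be the event that there are plans for all of yesterday's flows, recorded or not, and a point $g^*\in\mathcal G$, with $\sum_i(a_i^*+13v_i^*)\le z(g^*)$. With probability at least $\Pr[\mathcal E]-\delta$, today's plans satisfy

$$\sum_i a_{i,r}\le z_r(\hat g)+6L/p\qquad\text{for all } r.$$

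PROOF: Fix one half. In Steps 1 and 2, condition on a value of $Y$ in $\mathcal E$, fix the witnessing plans, and write $z^*=z(g^*)$.

*Step 1: The remaining subscribers stay representative.* Reveal, round by round, which subscribers carry the current label and which of those are recorded. Let $U_\tau$ be the set of subscribers not revealed before round $\tau$, including those of the other half. Put $\rho_\tau=1-(\tau-1)/(2N)$. Given the past, each member of $U_\tau$ joins round $\tau$ independently with probability $1/(2N\rho_\tau)$. Hence

$$S_\tau=\rho_\tau^{-1}\sum_{i\in U_\tau}\psi_i^*,\qquad 1\le\tau\le N+1,$$

is a martingale. Since $\rho_{N+1}=1/2$, (2) gives

$$\mathbb E\,e^{S_{N+1,r}}=\prod_i e^{\psi^*_{i,r}}\cosh\psi^*_{i,r}\le\exp\sum_i\big(\psi^*_{i,r}+\tfrac32v^*_{i,r}\big)\le e^{z_r^*}.$$

Let $E_\tau$ be the event that $S_{\tau',r}\le z_r^*+L$ for all $r$ and all $\tau'\le\tau$. By Doob's maximal inequality, $E_N$ fails with probability at most $Re^{-L}$.

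*Step 2: The trace passes the tests.* For $i\in U_\tau$, let $\psi_i$ be the vector that $\pi_\tau$ would produce on $Y_i$, and put

$$y=\frac p{2N}\Big(\rho_\tau^{-1}\sum_{i\in U_\tau}\psi_i-z(g_\tau)\Big).$$

By independence and (2), the conditional expectation of $\lambda_{\tau+1,r}$ is at most $\lambda_{\tau,r}e^{y_r}$. Also $|y_r|\le(n+\zeta)/(2N)$, so $e^{y_r}\le1+y_r+1/(4N)$.

Let $\Phi_\tau=\sum_r\lambda_{\tau,r}$. On $E_\tau$, the optimality of $\pi_\tau$ and $g_\tau$ gives

$$\langle\lambda_\tau,y\rangle\le\frac p{2N}\langle\lambda_\tau,S_\tau-z^*\rangle\le\frac{L}{2N}\Phi_\tau .$$

Since $L\ge1$, the conditional expectation of $\Phi_{\tau+1}$ on $E_\tau$ is at most $(1+L/N)\Phi_\tau$. The events $E_\tau$ decrease, and $E_\tau$ is determined before round $\tau$. Therefore $\mathbb E[\Phi_{N+1}\mathbf 1_{E_N}]\le Re^L$.

By Markov's inequality and Step 1, $\Phi_{N+1}\le e^{2L}$ except with probability $2Re^{-L}$. In that case, summing over the subscribers of this half,

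$$\sum_i\xi_iu^Y_{i,r}\le\frac p{2N}\sum_\tau z_r(g_\tau)+2L\qquad\text{for all }r, \tag{3}$$

where a superscript names the day.

*Step 3: Today follows the trace.* Now condition only on the labels. Fix $r$, and expose the triples $(X_i,Y_i,\xi_i)$ of this half in order of rounds. The rule of subscriber $i$ is determined by earlier triples. Given those, it produces vectors with the same law on $X_i$ and on $Y_i$.

Let $\bar v$ be the common conditional mean of $v_{i,r}$, and let $D_i=p\,a^X_{i,r}-\xi_iu^Y_{i,r}$. Then $|D_i|\le1$, and conditionally

$$\mathbb E D_i=-8p\bar v,\qquad \mathbb E D_i^2\le2p^2\bar v+\tfrac92p\bar v\le8p\bar v .$$

So $\mathbb E\,e^{D_i}\le1+\mathbb ED_i+\mathbb ED_i^2\le1$. By Markov's inequality, $\sum_iD_i\le L$ for all $r$, except with probability $Re^{-L}$.

Add this bound to (3), sum over both halves, and divide by $p$. The total exceptional probability is at most $6Re^{-L}\le\delta$. ∎

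## IV. The Reserve-and-Queue (RQ) Algorithm

**Challenges.** Take $b=p=1$ for intuition. If flows simply follow their plans, the load in a slot can fluctuate by about $\sqrt{kL}$. A queue smooths these fluctuations, but running all traffic through EDF can waste about $k/c$ channels.

We therefore *reserve* a fraction $1-\theta$ of each plan and *queue* the rest. Since $\sqrt{kL}\le\theta k+L/\theta$, the reservations fit within a margin of about $L/\theta$. The queue needs only about $\theta k$ channels, so it wastes about $\theta k/c$. The two costs balance at $\sqrt{kL/c}$.

For this to work, the capacity left to the queue must suffice over every interval, and must also be small in every slot. We enforce these properties by two families of tests.

**Profiles.** The *profile* of a schedule is the array of its loads $g_{qj}(t)$, indexed by class, BS and slot. The algorithm is given a polytope $\mathcal G$ of nonnegative profiles and accuracies $\varepsilon_q\in(0,1]$.

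Fix a class and a BS, and drop their indices. Counting only contacts of this class at this BS, define

$$\ell_i(t)=\sum_{\omega\text{ of }i}x_\omega(t),\qquad V_i(I)=\sum_{\omega\text{ of }i:\ W_\omega\subseteq I}w_\omega .$$

Let $\ell$ and $V$ be their sums over all subscribers. Note that $\ell_i(t)\le b$.

**Tests.** If $c<4$, put $\eta=\varepsilon/(16b)$ and use one test for each slot $t$:

$$a_i=\eta\,\ell_i(t),\qquad v_i=\eta^2b\,\ell_i(t),\qquad z=\eta(1+\varepsilon)g(t). \tag{4}$$

If $c\ge4$, put

$$\beta=\frac\varepsilon{10},\qquad\theta=\min\{1,\beta c\},\qquad\eta=\frac{\beta c}{32b},\qquad\Lambda=\frac{6L}{p\eta}=\frac{1920\,bL}{\varepsilon cp}.$$

For each interval $I$, let $P_i=V_i(I)/|I|$ and $O_i=\ell_i(I)/|I|-P_i$. The *upper test* for $I$ is

$$a_i=\eta\big(P_i+(1-\theta)O_i\big),\qquad v_i=\frac\eta{16}\big(\beta P_i+\theta(1-\theta)O_i\big),\qquad z=\eta(1+\beta)\frac{g(I)}{|I|}. \tag{5}$$

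For each slot $t$, the *lower test* is

$$a_i=-\eta(1-\theta)\ell_i(t),\qquad v_i=\frac{\theta}{32}\,\eta(1-\theta)\ell_i(t),\qquad z=-\eta(1-2\theta)g(t). \tag{6}$$

Over all classes and BSes there are $R\le2QJT^2$ tests, so $L\ge\ln(6R/\delta)$.

**Algorithm Description.** Before the day begins, run Replay once with all the tests. Let $\kappa=\max_t\hat g(t)$ for each class and BS. Each arriving flow receives its plan from Replay. If $c<4$, the flow follows that plan. If $c\ge4$, it is served as follows.

1. *Reserve.* Each contact $\omega$ receives $(1-\theta)x_\omega(t)$ service in slot $t$.
2. *Queue.* Each contact also places a job in the queue of its class at its BS. The job has window $W_\omega$, volume $\theta w_\omega$, and a *cap* of $c\theta w_\omega/|W_\omega|$ per slot.
3. *Serve the queue.* With $\sigma=9\beta\kappa+2\Lambda$, the queue's budget in slot $t$ is
$$h(t)=(1+\beta)\hat g(t)+\Lambda+\sigma-(1-\theta)\ell(t).$$
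It is spent by *capped EDF*. The pending jobs whose windows contain $t$ are scanned by deadline, with ties in a fixed order. Each receives the minimum of its cap, its remaining volume and the remaining budget.

The value $\ell(t)$ is known at the start of slot $t$, so the algorithm is semi-online. If a budget is negative or a capacity would be exceeded, it gives up.

The algorithm solves one linear program per flow and $2N$ linear programs over $\mathcal G$. Here $N$ is polynomial in $n$, the delay factors and the largest entry in $\mathcal G$. We assume exact real arithmetic.

**Proof of Correctness.** We first give a condition under which the queue succeeds.

**Lemma 2:** Consider jobs with windows $W$, volumes $y$ and caps $cy/|W|$, and budgets $0\le h(t)\le H$. Let $D(I)$ be the total volume of the jobs with $W\subseteq I$. If $h(I)\ge D(I)+2H|I|/c$ for every interval $I$, then capped EDF finishes every job.

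PROOF: Suppose a job with window $[t_1,d]$ is not finished. Delete all jobs of lower priority. This does not change the service of the others, and all remaining windows end by $d$.

Call a slot *slack* if its budget is not exhausted. In a slack slot, every pending job either finishes or receives its cap. A job finishes once it has received its cap at least $|W|/c$ times. So fewer than a $1/c$ fraction of the slots in $[t_1,d]$ are slack.

Let $t_0\le t_1$ be the earliest slot such that at most a $1/c$ fraction of $I=[t_0,d]$ is slack. The work done in $I$ is at least

$$h(I)-H|I|/c\ \ge\ D(I)+H|I|/c. \tag{7}$$

Call a job *carried* if its window contains $t_0$, starts at some $t'<t_0$, and the job is unfinished when $I$ begins. By the minimality of $t_0$, more than $(t_0-t')/c$ slots of $[t',t_0-1]$ are slack. The job received its cap in each of them. Its remaining volume is therefore at most its cap times $(|W|-(t_0-t'))/c\le|I|/c$.

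If $t_0>1$, minimality also shows that slot $t_0-1$ is slack. All carried jobs received their caps in that slot, so these caps sum to at most $H$. If $t_0=1$, no job is carried. In both cases the carried volume is at most $H|I|/c$.

Every other job served in $I$ has its window inside $I$, and the unfinished job is also counted in $D(I)$. So the work done in $I$ is less than $D(I)+H|I|/c$, contradicting (7). ∎

**Theorem 1:** Let $\mathcal F$ be the event that $Y$ has a schedule whose profile lies in $\mathcal G$. With probability at least $\Pr[\mathcal F]-\delta$, RQ completely serves all of today's flows, and for all $q,j,t$ its class-$q$ load at BS $j$ in slot $t$ is at most

$$\hat g_{qj}(t)+\varepsilon_q\kappa_{qj}+\frac{5760\,bL}{\varepsilon_qc_qp}.$$

Here $\hat g\in\mathcal G$ is computed before the day begins.

PROOF: *The tests satisfy (1).* For (4), this follows from $\ell_i(t)\le b$.

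Let $c\ge4$. For a contact $\omega$ of a flow $f$, put $\varphi_\omega=\alpha_\omega w_\omega/s_f$. These numbers sum to 1 over the contacts of $f$, and the delay factor gives

$$w_\omega\le\varphi_\omega|W_\omega|/c. \tag{8}$$

In any slot, the $\varphi_\omega$ of one subscriber's contacts containing that slot sum to at most $b$. Summing over the slots of $I$ gives $P_i\le b/c$. Also $0\le O_i\le b$.

Next, $(1-\theta)\eta b\le\theta/32$, because either $\theta=1$ or $\eta b=\theta/32$. Hence

$$\eta P_i\le\beta/32,\qquad\eta(1-\theta)O_i\le\theta/32,\qquad\eta(1-\theta)\ell_i(t)\le\theta/32 .$$

For (5), it follows that

$$a_i^2\le2(\eta P_i)^2+2\big(\eta(1-\theta)O_i\big)^2\le v_i\le(\beta^2+\theta^2)/512\le1/256.$$

For (6), it follows that $a_i^2\le v_i\le(\theta/32)^2$.

*The event $\mathcal F$ implies $\mathcal E$.* For any plans, the tests (4), (5) and (6) respectively satisfy

$$a_i+13v_i\le\eta(1+\varepsilon)\ell_i(t),$$

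$$a_i+13v_i\le\eta\big((1+\beta)P_i+(1-\theta)(1+\theta)O_i\big)\le\eta(1+\beta)\ell_i(I)/|I|,$$

$$a_i+13v_i\le-\eta(1-\theta)^2\ell_i(t)\le-\eta(1-2\theta)\ell_i(t).$$

Apply these to the schedule given by $\mathcal F$, sum over $i$, and let $g^*$ be its profile. This gives $\mathcal E$. So the conclusion of Lemma 1 holds with probability at least $\Pr[\mathcal F]-\delta$. Assume that it does.

*Classes with $c<4$.* Test (4) gives $\ell(t)\le(1+\varepsilon)\hat g(t)+96bL/(\varepsilon p)$, which is within the claimed bound.

*Classes with $c\ge4$.* Tests (5) and (6) give

$$(1-\theta)\ell(I)+\theta V(I)\le(1+\beta)\hat g(I)+\Lambda|I|,$$

$$(1-\theta)\ell(t)\ge(1-2\theta)\hat g(t)-\Lambda .$$

The first inequality says that $h(I)\ge\theta V(I)+\sigma|I|$. In particular, $h\ge0$. The second gives $h(t)\le H$, where $H=(\beta+2\theta)\kappa+2\Lambda+\sigma$. Since $c\ge4$ and $\theta\le\beta c$,

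$$2H/c\le\tfrac92\beta\kappa+\Lambda+\sigma/2=\sigma .$$

Lemma 2 now applies with $D(I)=\theta V(I)$, so all queued jobs finish. Each contact thus receives its full $w_\omega$, and each flow receives its full size.

By (8), the caps of a flow's jobs sum to at most $\theta$ over all BSes. Its reservations total at most $1-\theta$ in any slot. So its total service in a slot is at most 1, even though the queues do not coordinate.

Finally, the load is at most

$$(1-\theta)\ell(t)+h(t)\le\hat g(t)+10\beta\kappa+3\Lambda,$$

which is the claimed bound. ∎

**Corollary 1:** For any $k_j\ge0$ and $\varepsilon\in(0,1]$, RQ with capacities

$$\Big\lceil(1+\varepsilon)k_j+\frac{5760\,bL}{\varepsilon cp}\Big\rceil$$

fails with probability at most $\delta+\Pr[X\text{ is not schedulable with capacities }k_j]$.

PROOF: Take $\mathcal G=\{g:0\le g_j(t)\le k_j\}$, and recall that $X$ and $Y$ have the same law. ∎

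**Minimizing Total Capacity.** Take $\mathcal G=\{g\ge0:\sum_j\max_tg_j(t)\le B\}$ and $\varepsilon=\min\{1,\sqrt{JbL/(Bcp)}\}$. Theorem 1 then yields integer capacities, chosen from the trace alone, with total

$$B+J+O\Big(\sqrt{BJbL/(cp)}+JbL/(cp)\Big).$$

The failure probability is at most $\delta$ plus the probability that the offline optimal total capacity exceeds $B$.

**Mixed Traffic.** Suppose the offline benchmark uses at most $k$ channels per BS, of which class $q$ uses at most $k^{(q)}$. Let $\mathcal G$ express these constraints, and put $\varepsilon_q=\min\{1,\sqrt{bL/(k^{(q)}c_qp)}\}$. Theorem 1 gives the margin

$$1+O\Big(\sum_q\Big[\sqrt{k^{(q)}bL/(c_qp)}+bL/(c_qp)\Big]\Big).$$

Non-deferrable and fast-moving flows form a class with $c_q=1$. The square-root term for this class involves only its own peak load.

## V. Lower Bounds on the Margin

In this section $k$ and $c$ are positive integers. All flows are stationary with unit rate, and $X$ and $Y$ are independent under each traffic law. A *block* is a set of $kc$ flows of size $1/c$, with a common window and common covering BSes. These flows belong to distinct subscribers and appear every day. A block has volume $k$ and delay factor $c$.

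### A. Optimality of RQ

**Theorem 2:** Let $J\ge3$, $T\ge2$ and $\delta\le1/2$. Put $M=\lfloor J/3\rfloor\lfloor T/2\rfloor$ and $L_0=\ln(M/\delta)$. Suppose that $L_0\ge12$, that $b$ divides $kc$, and that $kcp\ge bL_0$. Let

$$0\le\Delta\le\tfrac1{40}\sqrt{kbL_0/(cp)} .$$

Then every semi-online algorithm with capacity $k+\Delta$ fails with probability greater than $\delta$ on some population whose traffic is always schedulable with capacity $k$. For $p=1$, this holds even if the algorithm knows the traffic laws.

PROOF: *The gadget.* Take three BSes $A,B,C$ and two consecutive slots, with the following traffic.

- Two blocks have the first slot as their window. One is covered only by $A$, and the other only by $B$.
- One block has the second slot as its window and is covered only by $C$.
- Two *deferrable* blocks have both slots as their window. One is covered by $A$ and $C$, and the other by $B$ and $C$.
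- There are $m=kc/b$ further subscribers. Each has $b$ flows of size $1/c$ that arrive and are due in the second slot. Either all $b$ are covered only by $A$, or all are covered only by $B$.

Let $Z\in[0,k]$ be the volume that the last group sends to $A$. Offline, $C$ uses the first slot to serve volume $Z$ of the first deferrable block and $k-Z$ of the second. Every load is then $k$, so the gadget is always schedulable.

Consider an online schedule that succeeds. Let $r_A,r_B$ be the deferrable volumes left after the first slot. Counting capacity in that slot gives $r_A+r_B\ge k-3\Delta$. In the second slot, the pairs $\{A,C\}$ and $\{B,C\}$ require

$$r_A+Z+k\le2(k+\Delta),\qquad r_B+(k-Z)+k\le2(k+\Delta).$$

So $Z$ must lie in $[r_B-2\Delta,\ k-r_A+2\Delta]$. This range has length at most $7\Delta$, and it is fixed before $Z$ is seen.

*The traffic laws.* Use $M$ copies of the gadget, one for each combination of a triple of BSes and a pair of slots, with disjoint triples and disjoint pairs. Put $\gamma=\sqrt{L_0/(32pm)}$. The hypotheses give

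$$\gamma^2\le1/32,\qquad\gamma m\ge2,\qquad7\Delta<\gamma k.$$

Each gadget receives an independent uniform sign, which is the same on both days. On each day, each of its $m$ subscribers independently chooses $A$ with probability $1/2\pm\gamma$, according to the sign.

A median of a binomial variable lies between the floor and the ceiling of its mean. Hence the tail $Z\ge(1+\gamma)k/2$ has probability at least $1/2$ under the positive sign. Likewise, the tail $Z\le(1-\gamma)k/2$ has probability at least $1/2$ under the negative sign. The algorithm's range misses one of these tails entirely.

*The trace does not reveal the sign.* We use the standard two-point argument. Let $P_+,P_-$ be the two laws of a gadget's trace, and let $\mu$ be the smaller posterior probability of its sign. By Cauchy–Schwarz,

$$\mathbb E\mu=\tfrac12\sum\min(P_+,P_-)\ge\tfrac14\Big(\sum\sqrt{P_+P_-}\Big)^2=\tfrac14\big(1-p+p\sqrt{1-4\gamma^2}\big)^{2m}.$$

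This is at least $\frac14(1-4p\gamma^2)^{2m}\ge\frac14e^{-16p\gamma^2m}=\frac14e^{-L_0/2}$.

Fix the algorithm's random bits and condition on the whole trace. The values $Z$ of different gadgets remain independent. Reveal them one by one in time order. Each gadget's range is determined before its $Z$ is revealed, and so it misses $Z$ with conditional probability at least $\mu/2$.

The variables $\mu$ of different gadgets are independent. The overall success probability is therefore at most

$$\big(1-\tfrac18e^{-L_0/2}\big)^M\le\exp\big(-\tfrac18\delta e^{L_0/2}\big)\le e^{-2\delta}<1-\delta .$$

Some fixed choice of signs gives the required population.

*Known laws.* Let $p=1$, and let every subscriber choose by a fair coin. Write $\Pr_0$ for this law and $\Pr_\pm$ for the biased ones. For either tail $E$ and the corresponding sign, Cauchy–Schwarz gives

$$\tfrac14\le{\Pr}_\pm[E]^2\le{\Pr}_0[E]\,(1+4\gamma^2)^m\le{\Pr}_0[E]\,e^{L_0/8}.$$

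So each gadget fails with conditional probability at least $\frac14e^{-L_0/8}\ge\frac18e^{-L_0/2}$, and the same product bound applies. ∎

**Theorem 3:** Under the hypotheses of Theorem 2 on $J,T,\delta,k,b,c$ and $p$,

$$\Delta^*=\Theta\Big(1+\sqrt{\frac{kb\,\ln(JT/\delta)}{cp}}\Big),$$

with absolute constants. The same holds if all flows are required to be stationary.

PROOF: Since $JT\le15M$ and $L_0\ge12$, we have $L_0\le\ln(JT/\delta)\le L\le3L_0$. The upper bound is Corollary 1 with $\varepsilon=\sqrt{bL_0/(kcp)}\le1$. The lower bound follows from Theorem 2, because $\Delta^*$ is an integer. ∎

**History Is Necessary.** Take one gadget with no trace, in which either $Z=0$ surely or $Z=k$ surely. If $\Delta<k/7$, the range above cannot contain both values. The algorithm then fails with probability at least $1/2$ on one of the two populations, for every delay factor.

### B. Simpler Designs Do Not Suffice

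Call an algorithm *oblivious* if, given the trace and its random bits, the service of each flow depends only on its own subscriber's day. Replay alone is oblivious, as is any scheme in which flows respond only to prices fixed in advance. Call a schedule *pinned* if each flow uses only one BS.

**Theorem 4:**

(a) Let $c\le\sqrt k$. There is a population with $b=1$ on one BS that is schedulable with capacity $k+\lceil8\sqrt{k/c}\rceil$ with probability at least $0.99$. On it, every oblivious algorithm with capacity at most $k+\sqrt k/12$ fails with probability at least $0.09$.

(b) There is an instance on two BSes that is schedulable with capacity $k$, but for which every pinned schedule needs capacity at least $k+k/(4c)$.

In both parts, $T=2c$ and all flows have delay factor $c$.

PROOF: (a) Each of the last $c$ slots holds a block with that slot as its window. For each $t\le c$, there are $2k$ subscribers who each have, with probability $1/2$, one flow of size 1 with window $[t,2c]$.

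Serve the unit flows greedily with $k$ channels during the first $c$ slots. The remaining backlog is the largest excess of arrivals over their mean on a suffix of $[1,c]$, or zero. The total number of arrivals has variance $ck/2$. By Kolmogorov's inequality, the backlog exceeds $8\sqrt{ck}$ with probability at most $1/128$. Otherwise, the extra channels clear it during the last $c$ slots.

Now fix the trace and random bits of an oblivious algorithm with capacity $k+\Delta$, where $0\le\Delta\le\sqrt k/12$. Suppose its conditional failure probability is below $1/2$. Then each potential unit flow has a fixed complete plan $y_i(t)$. The load of the unit flows in slot $t$ is a weighted sum of fair coins, so it is symmetric about its mean $\mu_t$. Hence $\mu_t\le k+\Delta$ for $t\le c$, and $\mu_t\le\Delta$ for $t>c$.

Since $\sum_t\mu_t=ck$, some $t\le c$ has $\mu_t\ge k-\Delta$. The expected unit-flow work after slot $t$ is at most $(c-t)k+2c\Delta$, and later arrivals account for $(c-t)k$ of it. So the flows arriving at $t$ leave expected work at most $2c\Delta\le k/2$. Their $2k$ values $y_i(t)$ therefore sum to at least $k$, and the load in slot $t$ has variance $\nu\ge k/8$.

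The fourth central moment of this load is at most $3\nu^2$. By the Paley–Zygmund inequality and symmetry, the load is at least $\mu_t+\sqrt\nu/2$ with probability at least $3/32$. Since $\sqrt\nu/2>2\Delta$, the algorithm then fails.

(b) Take $k$ flows of size 2 with window $[1,2c]$, covered by BSes $A$ and $B$. Add a one-slot, one-BS block at every BS and slot, except at $A$ in slot 1 and at $B$ in slot 2. Using these two openings, capacity $k$ suffices.

In a pinned schedule, each of the $k$ flows needs at least one unit of service outside the openings. There are fewer than $4c$ other pairs of a BS and a slot, and each has spare capacity $\Delta$. Hence $4c\Delta\ge k$. ∎

On the population in (a), Corollary 1 with $p=1$ and $\delta=0.01$ gives failure probability at most $0.02$ with capacity $k+O(1+\sqrt{k\ln(2c)/c})$.

## VI. Conclusions

For independent subscribers with unchanged traffic laws, one day of history lets an online scheduler approach the offline capacity on a new day. Under the conditions of Theorem 3, the optimal margin is $\Theta(1+\sqrt{kb\log(JT/\delta)/(cp)})$. Deferral therefore helps twice: it lowers the offline capacity, as shown in [1], and it shrinks the cost of not knowing the future.

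Our constants are large and unoptimized, and we have not evaluated the algorithm on traces. The guarantees rely on independence across subscribers and on contacts being known at arrival. We have also not determined the optimal margin when $kcp$ is much smaller than $b\log(JT/\delta)$.
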